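# A Short Proof that Regular Disappearance Relations Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stan and Lin verify iterated public announcements in parameterized multi-agent systems by learning the *disappearance relation*, which compares states by the round in which they are discarded. Their main theorem assumes a regular state space and an operator that only discards states, treats each word length independently, and is effectively uniformly regular. It says that Angluin's $L^*$ algorithm terminates, returning the disappearance relation between words of equal length, exactly when that relation is regular. We give a short proof under the same assumptions. We characterize the relation by two implications, with no order axioms or equivalence classes. Uniqueness follows from one set identity, and the implications themselves serve as the equivalence test. We also reprove, by the standard relativization argument, that model checking regular Kripke structures is decidable when announcements are not iterated.

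## 1 Introduction

In the muddy children puzzle, each of $n$ children sees every forehead but their own, and all are told that someone is muddy. It is then announced, again and again, that no child knows they are muddy. The first such announcement rules out the situations with one muddy child, the second those with two, and so on. The number of rounds is unbounded, so simulating them one by one cannot verify the protocol for all $n$.

Stan and Lin [14] treat such protocols by regular model checking. States are words, and an announcement is an operator $F$ that shrinks the state space. All the rounds are described by a single relation: $s\preceq t$ holds if $t$ survives at least as long as $s$. They use Angluin's algorithm [1] to look for an automaton recognizing this relation. The difficulty is to decide whether a proposed automaton is correct for all word lengths at once. Since $F$ need not be monotone, the usual reasoning about least and greatest fixed points does not apply.

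**Summary of Results.** We give a simpler proof of the learning theorem [14, Theorem 5.7]. It is Theorem 6 below:

> Let the initial state space be regular, and let $F$ be a shrinking operator that is independently length-preserving and effectively uniformly regular. Then the learning procedure terminates if and only if the restriction of $\preceq$ to words of equal length is regular, and in that case it returns this restriction.

The original argument first characterizes $\preceq$ as a total preorder whose equivalence classes satisfy a dichotomy [14, Proposition 5.4]. Uniqueness is shown by deleting the lowest class, checking the hypotheses again on the remaining states, and then treating the pairs that involve a deleted state. A second proposition converts this characterization into five first-order tests [14, Proposition 5.5].

We replace both propositions by Lemma 4. It regards a candidate relation $R$ simply as a family of sets $R(s)$, and asks that every state $t$ missing from $R(s)$ be discarded by a round that spares all of $R(s)$. On the finite set $D$ of states of a given length, this yields
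$$R(s)=D\cap\bigcap_{t\in D\setminus R(s)}F(R(t)),$$
where each $R(t)$ is larger than $R(s)$. The iterates $F^k(D)$ are closed under $F$ and under intersection, so every $R(s)$ is one of them. A second condition makes it the smallest one containing $s$.

The whole proof is in §5, up to the end of §5.2, and needs only the background in §2. In §3 and §4 we check that the announcements of Stan and Lin's logic satisfy the assumptions, which also gives their decidability theorem [14, Theorem 4.1]. The application to iterated announcements is in §5.3. We do not revisit their lower bounds or experiments.

## 2 Preliminaries

**Automata Background.** Alphabets are finite. For words $u,v$ of equal length, $u\otimes v$ is the word whose $i$-th letter is $(u[i],v[i])$, and likewise for longer tuples. For languages, $K\otimes L$ consists of all $u\otimes v$ with $u\in K$, $v\in L$ and $|u|=|v|$.

We identify a relation between words of equal length with the language of these products, and call it *regular* if that language is. The *row* of a binary relation $R$ at $u$ is $R(u)=\{v\mid R(u,v)\}$. A position $0\le i<n$ is encoded by the word $V(i,n)=0^i10^{n-i-1}$.

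In our first-order formulas, all variables range over words of one common length. A relation defined by such a formula from regular relations is regular, and an automaton for it is computable: connectives are Boolean operations, and an existential quantifier erases a track (see [5]). Emptiness of a regular language is decidable, and a word can be found in a nonempty one.

**Learning Background.** A *teacher* for a language $L$ answers two kinds of query.

- A *membership query* asks whether a given word is in $L$.
- An *equivalence query* proposes an automaton. The teacher accepts it if it recognizes $L$, and otherwise returns a word on which it is wrong.

Angluin's algorithm $L^*$ [1] stops only when a proposal is accepted, and outputs that proposal. If $L$ is regular and its minimal deterministic automaton has $m$ states, then $L^*$ stops after at most $m$ equivalence queries, whichever counterexamples it receives.

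## 3 The Framework

We recall the setting of [14]. A *regular Kripke structure* consists of:

- a regular set of states $S\subseteq\Sigma^*$;
- a labelling of each letter by a set of atomic propositions;
- relations $s\overset{i}{\leadsto}t$ between states of equal length $n>i$, such that $T=\{s\otimes V(i,|s|)\otimes t\mid s\overset{i}{\leadsto}t\}$ is regular.

Both $S$ and $T$ are given by automata. The relations are reflexive in [14], but we shall not need this.

The formulas of *parameterized public announcement logic* (PPAL) are
$$\varphi::=\top\mid i=0\mid i\%k=0\mid i=j+k\mid p_i\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists i\,\varphi\mid\langle i\rangle\varphi\mid\{\varphi!\}\varphi,$$
with index variables $i,j$, constants $k$ and atomic propositions $p$.

A formula is evaluated in a set $X\subseteq S$ of remaining states, at a state $s\in X$, under a valuation $\mu$ of the index variables by positions of $s$. A state too short for $\mu$ satisfies nothing. Arithmetic atoms and connectives have their usual meaning, and $\exists i$ ranges over the positions of $s$. The atom $p_i$ says that the letter $s[\mu(i)]$ is labelled by $p$. Finally:

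- $X,s,\mu\models\langle i\rangle\psi$ if $X,t,\mu\models\psi$ for some $t\in X$ with $s\overset{\mu(i)}{\leadsto}t$;
- $X,s,\mu\models\{\chi!\}\psi$ if $s\notin Y$ or $Y,s,\mu\models\psi$, where $Y=\{t\in X\mid X,t,\mu\models\chi\}$.

Announcing a closed formula $\varphi$ applies the operator
$$F_\varphi(X)=\{s\in X\cap S\mid X\cap S,s\models\varphi\}.$$
The *model checking problem* asks whether the satisfaction set $F_\varphi(S)$ is empty.

**Definition 1** (following [14, Definition 5.6]). An operator $F:2^{\Sigma^*}\to2^{\Sigma^*}$ is *shrinking* if $F(X)\subseteq X$ for all $X$. Such an operator is

- *independently length-preserving* if $F(X\cap\Sigma^n)=F(X)\cap\Sigma^n$ for all $X$ and $n$;
- *effectively uniformly regular* if, for every alphabet $\Gamma$ and regular $R\subseteq(\Gamma\times\Sigma)^*$, the relation
$$F[R]=\{w\otimes t\mid t\in F(R(w))\}$$
is regular, with an automaton computable from one for $R$.

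Thus $F[R]$ is obtained by applying $F$ to each row of $R$.

## 4 Regular Model Checking of PPAL

**Theorem 2** ([14, Theorem 4.1 and Proposition 5.9]). *For a regular Kripke structure and a closed PPAL formula $\varphi$, the set $F_\varphi(S)$ is regular and computable. Moreover, the shrinking operator $F_\varphi$ is independently length-preserving and effectively uniformly regular.*

We use the familiar reading of an announcement as a relativization [4, 11]. The transducer $T$ stays fixed, and a formula keeps track of the remaining states.

*Proof.* Represent indices by words in $0^*10^*$. Each atomic PPAL formula is then a regular relation on the state and the indices. Indeed, an automaton can check that a marked position is zero, is a multiple of $k$, lies $k$ places after another mark, or carries a letter labelled by $p$.

Let $\delta(x)$ be a first-order formula, possibly with further free variables. For every PPAL formula $\psi$, define $\psi^\delta(x)$ by translating atoms as above, commuting with $\neg$ and $\wedge$, and setting
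$$
\begin{aligned}
(\exists i\,\psi)^\delta(x)&=\exists i\,\big(i\in0^*10^*\wedge\psi^\delta(x)\big),\\
(\langle i\rangle\psi)^\delta(x)&=\exists y\,\big(\delta(y)\wedge T(x,i,y)\wedge\psi^\delta(y)\big),\\
(\{\chi!\}\psi)^\delta(x)&=\chi^\delta(x)\rightarrow\psi^{\delta\wedge\chi^\delta}(x).
\end{aligned}
$$
Bound variables are always renamed to be fresh.

Assign words of length $n$ to the free variables other than $x$, with the indices encoding $\mu$. Suppose that $\delta$ then defines $X\cap\Sigma^n$, where $X\subseteq S$. We claim that, for $s\in X\cap\Sigma^n$,
$$\psi^\delta(s)\iff X,s,\mu\models\psi.$$
This follows by induction on $\psi$, for all $\delta$, $X$ and assignments at once. Each clause restates the semantics. For $\langle i\rangle$, the successors of $s$ have length $n$. For an announcement, the induction hypothesis for $\chi$ says that $\delta\wedge\chi^\delta$ defines $Y\cap\Sigma^n$, so the hypothesis for $\psi$ applies whenever $s\in Y$.

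Now take $\delta(x)=S(x)$. Then $\delta\wedge\varphi^\delta$ defines $F_\varphi(S)$. With $\delta(x)=S(x)\wedge R(w,x)$, it defines $F_\varphi[R]$. Both are regular and computable by §2.

Finally, take for $\delta$ a predicate for the finite set $X\cap\Sigma^n$. The claim shows that truth at states of length $n$ depends on $X$ only through this set. Hence $F_\varphi$ is independently length-preserving. ∎

## 5 Disappearance Relation

Fix a regular set $S\subseteq\Sigma^*$ and a shrinking operator $F$, and put $S_k=F^k(S)$.

**Definition 3** ([14]). For $s,t\in S$, write $s\preceq t$ if every $S_k$ that contains $s$ also contains $t$. The language to be learned is
$$L_\preceq=\{s\otimes t\mid s,t\in S,\ |s|=|t|,\ s\preceq t\}.$$

### 5.1 Unique Characterization

Let $D$ be a finite set of states. Its *stages* are the sets $D_k=F^k(D)$. They form a descending chain, so the intersection of two stages is a stage, as is the image of a stage under $F$. For $s\in D$, let ${\uparrow}s$ be the smallest stage containing $s$.

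**Lemma 4.** *Let $D$ be finite, let $F$ be shrinking, and let $R\subseteq D\times D$. Then $R(s)={\uparrow}s$ for all $s\in D$ if and only if, for all $s,t\in D$,*

- **(A)** *if $t\notin R(s)$, then $t\in R(t)\setminus F(R(t))$ and $R(s)\subseteq F(R(t))$;*
- **(B)** *if $s\in F(R(s))$, then $F(R(s))=R(s)$.*

*Proof.* Assume (A) and (B). We show that each $R(s)$ is a stage, by induction on $|D\setminus R(s)|$. By (A),
$$R(s)=D\cap\bigcap_{t\in D\setminus R(s)}F(R(t)),\tag{1}$$
because the set indexed by $t$ includes $R(s)$ and omits $t$. Each $R(t)$ in (1) includes $R(s)\cup\{t\}$, so it is a stage by induction. Hence $R(s)$ is an intersection of stages, and is itself a stage.

This stage contains $s$, by (A) with $t=s$. By (B), either the next stage omits $s$, or the chain is constant from $R(s)$ on. So $R(s)={\uparrow}s$.

Conversely, the sets ${\uparrow}s$ satisfy (B) by minimality. For (A), suppose $t\notin{\uparrow}s$, and write ${\uparrow}t=D_j$ and ${\uparrow}s=D_k$. Since $t\in D_j\setminus D_k$, we have $j<k$ and $F(D_j)\ne D_j$. The first fact gives ${\uparrow}s\subseteq F({\uparrow}t)$. The second gives $t\notin F({\uparrow}t)$, by (B). ∎

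**Example 5.** For the muddy children, $D$ consists of the words of length $n$ over $\{\text{muddy},\text{clean}\}$ with at least one muddy letter. The stage ${\uparrow}s$ consists of the words with at least as many muddy letters as $s$. Condition (A) says that a word $t$ with fewer muddy letters than $s$ is discarded from ${\uparrow}t$, in a round that spares all of ${\uparrow}s$. Condition (B) holds vacuously, since every word is eventually discarded.

### 5.2 Learning Procedure

As in [14], the *learning procedure* runs $L^*$ with a teacher for $L_\preceq$. What has to be shown is that this teacher is computable, whether or not $L_\preceq$ is regular.

**Theorem 6** ([14, Theorem 5.7]). *Let $S$ be regular, and let $F$ be shrinking, independently length-preserving and effectively uniformly regular. Then membership and equivalence queries for $L_\preceq$ can be answered effectively. The learning procedure terminates if and only if $L_\preceq$ is regular, and it then returns an automaton for $L_\preceq$.*

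*Proof.* **Membership Queries.** Fix a length $n$ and let $D=S\cap\Sigma^n$. Length preservation gives $D_k=S_k\cap\Sigma^n$, so the row of $L_\preceq$ at $s\in D$ is ${\uparrow}s$. For $X\subseteq\Sigma^n$, we can read $F(X)$ off an automaton for $F[\{0^n\}\otimes X]$. Iterating until the chain becomes constant, we obtain all stages of $D$, and so the list of all words of length $n$ in $L_\preceq$. This list answers the query.

**Equivalence Queries.** Let $R$ be the proposed regular relation. If $R\not\subseteq S\otimes S$, return a word of $R\setminus(S\otimes S)$. Otherwise compute $G=F[R]$. Written element by element, (A) and (B) read
$$
\begin{aligned}
\neg R(s,t)&\ \rightarrow\ R(t,t)\wedge\neg G(t,t)\wedge\big(R(s,x)\rightarrow G(t,x)\big),\\
G(s,s)&\ \rightarrow\ \big(R(s,x)\rightarrow G(s,x)\big).
\end{aligned}
$$
The words $s\otimes t\otimes x\in S\otimes S\otimes S$ that violate one of these lines form a regular language $E$, for which we can compute an automaton. By Lemma 4, $E$ has a word of length $n$ exactly when $R$ and $L_\preceq$ differ at length $n$.

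If $E$ is empty, accept. Otherwise let $n$ be the length of a word of $E$, compare $R$ with the list for length $n$, and return a word on which they differ.

**Termination.** If $L_\preceq$ is regular, then $L^*$ stops by Angluin's theorem. Whenever it stops, its output has been accepted and so recognizes $L_\preceq$, which is therefore regular. ∎

The termination condition owes nothing special to $L^*$. Enumerating all automata and submitting each to the test above would succeed in the same cases.

**Remark 7.** The teacher in [14] answers the same queries, but uses a different test for equivalence. Lemma 4 shows that this test is also exact at each length, so Theorem 6 covers that implementation too. The test asks that $R$ be a total preorder on $D$ whose equivalence classes satisfy
$$[s]=R(s)\setminus F(R(s))\qquad\text{or}\qquad[s]=R(s)=F(R(s)).$$
The relation $\preceq$ passes, because the stages are nested and $[s]=\{t\mid{\uparrow}t={\uparrow}s\}$.

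Conversely, suppose $R$ passes. If $s\in F(R(s))$, the first alternative fails, which gives (B). If $t\notin R(s)$, totality gives $s\in R(t)\setminus[t]$. The second alternative then fails at $t$, so $F(R(t))=R(t)\setminus[t]$. This set omits $t\in R(t)$, and it includes $R(s)$ by transitivity, which gives (A).

### 5.3 Application to Iterated Announcements

Following [14], a state satisfies $\{\varphi!\}^*\psi$ if, for some $k\ge0$, it satisfies the formula $\{\varphi!\}^k\psi$ obtained by prefixing $\psi$ with $k$ announcements of $\varphi$.

**Corollary 8.** *Let $\varphi,\psi$ be closed PPAL formulas over a regular Kripke structure, and suppose that the language $L_\preceq$ associated with $F_\varphi$ is regular. Then the set of states satisfying $\{\varphi!\}^*\psi$ is regular and computable.*

*Proof.* By Theorems 2 and 6, we can compute automata for $R=L_\preceq$, $F_\varphi[R]$ and $F_\psi[R]$. A state $s$ satisfies $\{\varphi!\}^k\psi$ exactly when $s\notin S_k$ or $s\in F_\psi(S_k)$. By length preservation, we may replace $S_k$ here by the stage $D_k$ of $D=S\cap\Sigma^{|s|}$.

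By (B), some stage omits $s$ exactly when $s\notin F_\varphi({\uparrow}s)$. Moreover, every nonempty stage has the form ${\uparrow}t$: take for $t$ a state discarded from it in the next round, or any of its states if none is discarded. The required set is therefore defined by
$$S(s)\wedge\big(\neg F_\varphi[R](s,s)\ \vee\ \exists t\ F_\psi[R](t,s)\big),$$
and §2 applies. ∎

The formula printed in [14, Proposition 5.8] has only the second disjunct. The first is needed because a false announcement makes its conclusion vacuously true, as the case $\psi=\neg\top$ shows.

## 6 Related and Future Work

**Related Work.** The framework, the disappearance relation, Theorems 2 and 6, and their use for iterated announcements are due to Stan and Lin [14]. So is the design of the teacher, which finds a faulty length symbolically and then searches that length exhaustively. Their proof is the only earlier one of Theorem 6 that we know. Our contribution is the characterization in Lemma 4, its proof, and the resulting test.

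Answering membership queries on finite instances appears in the work of Chen, Hong, Lin and Rümmer [6]. Lin and Rümmer [10, §4.1] observe that a regular relation can be learned if it is the unique solution of a first-order condition over an automatic structure and its finite parts are computable. That principle takes uniqueness as a hypothesis, and uniqueness is the step we simplify.

In fixed-point logic, $\preceq$ is known as a *stage comparison relation*. Such relations were studied by Moschovakis [12], and for non-monotone inductions by Gurevich and Shelah [7] and Kreutzer [9]. Identity (1) is modelled on the classical description of a stage in terms of the images of all earlier stages. The idea of specifying an induction as a unique solution is also older: Kolaitis [8] showed that, on finite structures, every fixpoint query belongs to an implicitly definable pair of queries. Van Benthem [3] relates repeated announcements to fixed-point logics. Our proof uses none of these results.

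We claim no novelty for the method of §4. Announcements are treated as relativizations in [4, 11], and Reiche and Benzmüller [13] pass the current domain as a parameter of the translation. Aucher, Maubert and Pinchinat [2] applied regular structures to dynamic epistemic logic.

**Future Work.** We have not implemented the new test. Like the original, it needs one computation of $F[R]$ per equivalence query. It remains to be seen whether it is also faster on the benchmarks of [14].
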